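# Estimating the distribution of objective weights in high dimensional settings: an iterated logarithm threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective general index ranks multivariate data by weights obtained from diagonal scaling of the covariance matrix. We ask when the empirical distribution of the $p$ population weights can be recovered from $n$ observations. For centered normal populations with covariance eigenvalues in a fixed interval $[1/\kappa,\kappa]$, $\kappa>1$, a uniformly consistent estimator exists if and only if $p/n$ grows more slowly than every iterated logarithm of $p$. Thus one exists for some $n=o(p)$, but none for $n=p/\log\log\log p$. If $n$ is proportional to $p$, the minimax error tends to zero, but more slowly than the reciprocal of every iterated logarithm. The upper bound needs only a fourth moment condition in place of normality. The estimator is explicit, but no efficient algorithm for it is claimed.

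## 1 Introduction

A composite ranking combines many attributes into one weighted sum. The objective general index (OGI) of Sei [17] chooses positive weights such that all the weighted attributes have the same covariance with the sum. In finance, the same equation defines the equal risk contribution portfolio [14].

The weights depend on the unknown covariance matrix $\Sigma$, and the number $p$ of attributes is often comparable with the sample size $n$. Bando, Sei and Yata [1] showed that the sample weight vector is consistent when $p\operatorname{tr}(\Sigma)/n\to0$, in the scale where all the weights are one. Sei [18] argued by the replica method that it is inconsistent when $n$ is proportional to $p$. He also noted that, for $\Sigma=I$, the sample weight exists with vanishing probability if $n/p$ tends to a limit below $1/2$.

We study what can still be learned about the population index in this regime. For example, one may want to know how unequal its weights are, or how well a given ranking agrees with it. Our main target is the empirical distribution of the population weights. For normal populations with eigenvalues bounded above and below, and no other structure, we show that it can be estimated with uniform consistency exactly when

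$$
\frac pn=o(\underbrace{\log\cdots\log}_{k}p)\quad\text{for every fixed }k. \tag{1}
$$

The condition is necessary even for estimating one number, the geometric mean of the weights.

The corresponding problem for principal component analysis is to recover the population spectrum. El Karoui [6] did this for $n\asymp p$ by inverting the Marchenko–Pastur equation. Kong and Valiant [9] showed that $n=p^{1-o(1)}$ suffices for a bounded spectrum, and proved a similar result for the explained variance in linear regression [10]. Their targets are uniformly approximated by polynomials in $\Sigma$. The objective weight involves a coordinatewise nonlinearity, and (1) shows that its distribution requires more observations. General bias reduction methods for smooth functionals [3, 8] require the dimension or effective rank to be $o(n)$, and so do not cover the present regime. We know of no earlier estimator of the weight distribution for unstructured $\Sigma$ and $n=O(p)$.

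Section 2 defines the problem and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 lists the remaining questions.

## 2 Problem setting

Let $x_{(1)},\dots,x_{(n)}$ be independent copies of $x\sim N(0,\Sigma)$ in $\mathbb R^p$. We fix a known $\kappa>1$ and consider

$$
\mathcal M_p(\kappa)=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.
$$

Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1** ([17]). The *objective weight* is the solution $w\in\mathbb R^p_{>0}$ of

$$
\Sigma w=1/w. \tag{2}
$$

The OGI is $w^\top x$.

The solution exists and is unique [15]. It minimizes $\frac12w^\top\Sigma w-\sum_i\log w_i$, and $w^\top\Sigma w=p$.

**Definition 2.** The *weight distribution* and its mean are

$$
F_\Sigma=\frac1p\sum_{i=1}^p\delta_{\log w_i},\qquad
\theta(\Sigma)=\frac1p\sum_{i=1}^p\log w_i .
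$$

If $x_i$ has unit variance, its correlation with the OGI is $1/(\sqrt p\,w_i)$. For standardized variables, $F_\Sigma$ therefore describes how strongly the attributes are represented in the index.

We identify a distribution with its distribution function and use the Wasserstein distance $d_W(F,F')=\int|F-F'|$. The minimax risks are

$$
\mathcal R_F=\inf_{\hat F}\sup_{\Sigma\in\mathcal M_p(\kappa)}\mathrm E\,d_W(\hat F,F_\Sigma),\qquad
\mathcal R_\theta=\inf_{\hat\theta}\sup_{\Sigma\in\mathcal M_p(\kappa)}\mathrm E|\hat\theta-\theta(\Sigma)| .
$$

Clearly $\mathcal R_\theta\le\mathcal R_F$.

Write $\exp_k$ and $\log_k$ for $k$-fold iterates, and $\log^*p$ for the least $k$ with $\exp_k(1)\ge p$. The difficulty of the problem is measured by

$$
\ell=\ell(n,p)=\max\{k\ge0:\ \exp_k(\max\{1,p/n\})\le p\}.
$$

We have $\ell\le\log^*p$. As $p\to\infty$, condition (1) is equivalent to $\ell\to\infty$.

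## 3 Main result

**Theorem 1.** *Fix $\kappa>1$, and let $p\to\infty$ with $n=n(p)$. Then $\mathcal R_F\to0$, $\mathcal R_\theta\to0$ and condition (1) are equivalent.*

This follows from two bounds. The first does not use normality.

**Theorem 2.** *Suppose that $x$ has mean zero and covariance $\Sigma\in\mathcal M_p(\kappa)$, and that $\mathrm E(a^\top x)^4\le K(a^\top\Sigma a)^2$ for all $a$. There are $c,C>0$, depending only on $\kappa$ and $K$, with the following properties.*

*(a) Let $h_1,\dots,h_p$ be given real functions on $(0,\infty)$ such that*

$$
|h_i(s)-h_i(t)|\le L_i\bigl(|s-t|+|1/s-1/t|\bigr),\qquad \sum_iL_i^2\le p .
$$

*Then $\Phi=p^{-1}\sum_ih_i(w_i)$ has an estimator with $\mathrm E|\hat\Phi-\Phi|^2\le Ce^{-c\ell}$.*

*(b) There is an estimator with $\mathrm E\,d_W(\hat F,F_\Sigma)\le Ce^{-c\ell}$.*

*The estimators depend on the population only through $\kappa$ and $K$.*

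**Theorem 3.** *Consider normal populations in $\mathcal M_p(\kappa)$, $\kappa>1$.*

*(a) There is $C=C(\kappa)$ such that $p/n\ge e^{C(\ell+1)}$ implies $\mathcal R_\theta\ge e^{-C(\ell+1)}$.*

*(b) For each $\alpha>0$ there is $C=C(\kappa,\alpha)$ such that, for large $p$ and all $n\le\alpha p$,*

$$
\mathcal R_\theta\ge\exp(-C\,9^{\log^*p}).
$$

*In particular, $\mathcal R_\theta\log_kp\to\infty$ for every fixed $k$.*

In the range of Theorem 3(a), the two bounds agree up to constants and the constant in the exponent.

*Proof of Theorem 1.* Under (1), Theorem 2 with $K=3$ gives $\mathcal R_F\to0$. If (1) fails, then $\ell\le k$ along a subsequence, for some $k$. There $p/n>\log_{k+1}p\to\infty$, so Theorem 3(a) keeps $\mathcal R_\theta$ away from zero. ∎

Theorem 2 also allows a given ranking to be compared with the unknown objective one.

**Corollary 1.** *Consider normal populations in $\mathcal M_p(\kappa)$ and assume (1). For any given $a\ne0$, Kendall's tau between $a^\top x$ and $w^\top x$ can be estimated consistently, uniformly in $a$ and $\Sigma$.*

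*Proof.* Normalize $\|a\|^2=p$. By (2), the correlation of the two indices is

$$
\frac{p^{-1}\sum_ia_i/w_i}{(a^\top\Sigma a/p)^{1/2}} .
$$

Theorem 2(a) applies to the numerator. The quantity $a^\top\Sigma a/p$ is at least $1/\kappa$ and is estimated by a sample second moment. Kendall's tau is $2/\pi$ times the arcsine of the correlation. ∎

## 4 Proof of the upper bound

Constants in this section depend only on $\kappa$ and $K$. We may assume $n\le p$ by discarding observations. We may also assume $\kappa^{-2}I\preceq\Sigma\preceq I$ by dividing the data by $\sqrt\kappa$, which changes the $L_i$ by a bounded factor.

Let

$$
\phi(s)=\frac{s+\sqrt{s^2+4}}2
$$

be the positive root of $w-1/w=s$. Then $\phi(0)=1$ and $0<\phi'<1$. With $B=I-\Sigma$, equation (2) says that $s^*=w-1/w$ is the fixed point of the contraction $s\mapsto B\phi(s)$. Moreover $\|s^*\|\le\kappa\sqrt p$.

We shall estimate the outcome of $T$ steps of this iteration, slightly perturbed by noise. Each step costs a bounded number of exponentials in the variance, which explains the appearance of $\ell$.

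### 4.1 Two inequalities

Let $\zeta$ be a standard circular complex normal vector. For an entire function $H$ on $\mathbb C^p$ and a function $G\in C^p(\mathbb R^p)$, put

$$
\mathcal F_\rho(H;y)=\mathrm E|H(y+\sqrt\rho\,\zeta)|^2=\sum_\alpha\frac{\rho^{|\alpha|}}{\alpha!}|\partial^\alpha H(y)|^2,
$$

$$
\mathcal D_r(G;s)=\sum_{J\subset\{1,\dots,p\}}r^{|J|}|\partial_JG(s)|^2,\qquad \partial_J=\prod_{j\in J}\partial_j .
$$

The chain rule, the product rule and the Cauchy–Schwarz inequality give

$$
\mathcal D_r(G\circ\phi;s)\le\mathcal D_r(G;\phi(s)),\qquad
\mathcal D_r(GG';s)\le\mathcal D_{2r}(G;s)\,\mathcal D_{2r}(G';s). \tag{3}
$$

If $\xi$ is a centered circular complex normal vector with covariance at most $\rho I$, the mean value property and Jensen's inequality give

$$
\mathrm E|H(y+\xi)|^2\le\mathcal F_\rho(H;y). \tag{4}
$$

The first lemma replaces multiplication by $B$ with a statistic. Put $Y_i=I-x_{(i)}x_{(i)}^\top$. Then $\mathrm EY_i=B$, and $\mathrm E|a^\top Y_iz|^2\le4K\|a\|^2\|z\|^2$ for complex $a,z$. Let $N$ be an independent Poisson variable with mean $m$. For entire $H$, define the random polynomial

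$$
(\mathcal UH)(z)=\sum_{J\subset\{1,\dots,N\}}m^{-|J|}\,D^{|J|}H(0)[Y_iz:\ i\in J],
$$

where $D^kH(0)$ is the $k$-th derivative as a multilinear form. The operator $\mathcal U$ is linear and fixes constants. Identity (5) below is a form of the Poisson chaos isometry [11].

**Lemma 1.** *If $z\in\mathbb R^p$ and $\rho\ge r+4K(\|z\|+\sqrt{rp})^2/m$, then*

$$
\mathrm E\,\mathcal D_r(\mathcal UH;z)\le\mathcal F_\rho(H;Bz).
$$

*Proof.* First let $z$ be complex. Let $\xi$ be centered circular normal with covariance $m^{-1}\mathrm E(Y_1z)(Y_1z)^*$. For $H_a(y)=e^{a^\top y}$ we have $\mathcal UH_a(z)=\prod_{i\le N}(1+a^\top Y_iz/m)$. The Poisson generating function gives

$$
\mathrm E\bigl[\mathcal UH_a(z)\overline{\mathcal UH_b(z)}\bigr]=\mathrm E\bigl[H_a(Bz+\xi)\overline{H_b(Bz+\xi)}\bigr]. \tag{5}
$$

Differentiating in $a$ and $\bar b$ extends (5) to all pairs of polynomials. Hence, by (4),

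$$
\mathrm E|\mathcal UH(z)|^2\le\mathcal F_{4K\|z\|^2/m}(H;Bz) \tag{6}
$$

for polynomial $H$. For entire $H$, apply (6) to its Taylor polynomials at $Bz$ and use Fatou's lemma.

Now let $z$ be real and let $\omega$ be uniform on the unit torus in $\mathbb C^p$. Comparison of Taylor coefficients shows that, for entire $G$,

$$
\mathcal D_r(G;z)\le\mathrm E|G(z+\sqrt r\,\omega)|^2\le\mathcal F_r(G;z). \tag{7}
$$

Put $\sigma^2=4K(\|z\|+\sqrt{rp})^2/m$. The first inequality in (7), together with (6), gives

$$
\mathrm E\,\mathcal D_r(\mathcal UH;z)\le\mathrm E|H(Bz+\sqrt r\,B\omega+\sigma\zeta)|^2 .
$$

By the second inequality in (7), we may replace $\omega$ by an independent copy of $\zeta$. Since $\|B\|\le1$, (4) completes the proof. ∎

The second lemma goes in the opposite direction, from $\mathcal F$ to $\mathcal D$. It uses a nearly band-limited kernel, as in deconvolution [19]. The constant $r$ does not depend on the dimension.

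**Lemma 2.** *Let $\rho\ge1$, $0<\eta\le1$ and $r=\exp(C_0\rho/\eta^2)$, where $C_0$ is a large absolute constant. There is a random vector $\xi\in\mathbb R^p$ such that*

$$
\mathrm E\|\xi\|^2\le C\eta^2p,\qquad \mathrm P(\|\xi\|^2\ge rp)\le e^{-3p},
$$

*and the following holds. If all the $\partial_JG$ have polynomial growth, then $\mathcal KG(y)=\mathrm EG(y+\xi)$ extends to an entire function, and*

$$
\mathcal F_\rho(\mathcal KG;y)\le\mathrm E\,\mathcal D_r(G;y+\xi),\qquad y\in\mathbb R^p .
$$

*Proof.* Put $L=4\rho$ and $\delta=\eta^3L^{-3/2}$, and let $\varphi_L$ be the $N(0,L)$ density. Let the coordinates of $\xi$ be independent with density

$$
\mu(s)=\frac1Z\left\{\left(\frac{\sin(s/\eta)}{s/\eta}\right)^4+\delta\right\}\varphi_L(s).
$$

The normalizing constant satisfies $\max\{\delta,c\eta L^{-1/2}\}\le Z\le2$. The second moment is therefore at most $C(\eta^3L^{-1/2}+\delta L)/Z\le C\eta^2$.

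We also have $\delta/2\le\mu/\varphi_L\le2/\delta$. Thus $\mathrm Ee^{\xi_1^2/(4L)}\le3/\delta$, which gives the tail bound. By the bounded perturbation argument of [7], $\mu$ satisfies the Poincaré inequality with constant $P=4L/\delta^2$.

The density $\mu$ is entire and has Gaussian decay in horizontal strips, so $\mathcal KG$ is entire. Put $\Lambda(s,z)=\mu(s-z)/\mu(s)-1$. Then $\Lambda(s,0)=0$ and $\mathrm E\Lambda(\xi_1,z)=0$. We use

$$
\left|\frac{\sin z}{z}\right|\le e^{|z|},\qquad \int\frac{|\varphi_L(s-z)|^2}{\varphi_L(s)}\,ds=e^{|z|^2/L}
$$

to obtain

$$
\mathrm E|\Lambda(\xi_1,z)|^2\le4\delta^{-2}e^{8|z|/\eta+|z|^2/L}\le4\delta^{-2}e^{16L/\eta^2+2|z|^2/L}.
$$

Consequently $\mathrm E|\Lambda(\xi_1,\sqrt\rho\,\zeta_1)|^2\le V:=8\delta^{-2}e^{64\rho/\eta^2}$.

Let $G(y+\xi)=\sum_JG_J$ be the Hoeffding decomposition [5]. That is,

$$
G_J=\prod_{j\in J}(I-\mathrm E_j)\prod_{j\notin J}\mathrm E_j\,G(y+\xi),
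$$

where $\mathrm E_j$ integrates over $\xi_j$. Expanding $\prod_j\{1+\Lambda(\xi_j,z_j)\}$ gives

$$
\mathcal KG(y+z)=\sum_J\mathrm E\Bigl[G_J\prod_{j\in J}\Lambda(\xi_j,z_j)\Bigr].
$$

The $J$-th term contains only monomials in $z$ with support $J$. The terms are therefore orthogonal when $z=\sqrt\rho\,\zeta$. By Cauchy–Schwarz, and then the Poincaré inequality in each coordinate of $J$,

$$
\mathcal F_\rho(\mathcal KG;y)\le\sum_JV^{|J|}\mathrm E|G_J|^2\le\sum_J(VP)^{|J|}\mathrm E|\partial_JG(y+\xi)|^2 .
$$

Finally, $VP\le r$ if $C_0$ is large. ∎

### 4.2 Proof of Theorem 2(a)

The function $f_i=h_i\circ\phi$ is $L_i$-Lipschitz. By mollifying and subtracting known constants, we may assume that it is smooth and that $f_i(0)=0$. Put

$$
G_T(s)=\frac1p\sum_if_i(s_i).
$$

This function is $Cp^{-1/2}$-Lipschitz, $\Phi=G_T(s^*)$, and $|\Phi|\le C$.

**Construction.** For an integer $2\le T\le p$ to be chosen, set

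$$
\eta=e^{-T},\quad m=\frac n{2T},\quad\rho_1=1,\quad r_t=\exp(C_0\rho_t/\eta^2),\quad\rho_{t+1}=3000K\,r_t\,\frac pm .
$$

Let $\xi_t$ and $\mathcal K_t$ be given by Lemma 2 for $(\rho_t,\eta)$, with the $\xi_t$ independent. Let $\mathcal U_1,\dots,\mathcal U_{T-1}$ be independent copies of $\mathcal U$, built from disjoint sets of observations. For the moment we allow an unlimited supply of observations.

We need a cutoff to control $\|z\|$ in Lemma 1. Put $a_t=256r_t$ and

$$
\chi_t(s)=\mathrm P\bigl(\|s\|^2\le a_tp+V_1+\dots+V_{2p}\bigr),
$$

where the $V_j$ are independent and uniform on $[0,a_t/2]$. Then $\chi_t=1$ for $\|s\|^2\le a_tp$, and $\chi_t=0$ for $\|s\|^2\ge2a_tp$. As a function of $\|s\|^2$, it has $k$-th derivative bounded by $(4/a_t)^k$ for $k\le p$. On its support,

$$
\prod_j(1+128r_ts_j^2/a_t^2)\le e^p .
$$

Hence, everywhere,

$$
\mathcal D_{2r_t}(\chi_t;s)\le e^p,\qquad\mathcal D_{r_t}(1-\chi_t;s)\le e^p. \tag{8}
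$$

Starting from $G_T$, define backwards

$$
H_t=\mathcal K_tG_t\quad(t\le T),\qquad G_t(s)=\chi_t(s)\,(\mathcal U_tH_{t+1})(\phi(s))\quad(t<T).
$$

The estimator is $H_1(0)$.

**Error bound.** Let

$$
\mathcal E_t(y)=\mathrm E\,\mathcal F_{\rho_t}(H_t-\Phi;y),\qquad\bar{\mathcal E}_t=\sup_{y\in\mathbb R^p,\ \|y\|^2\le r_tp}\mathcal E_t(y).
$$

All the mixed derivatives of $G_T$ vanish. Lemma 2 therefore gives

$$
\mathcal E_T(y)\le\mathrm E|G_T(y+\xi_T)-\Phi|^2+Cr_T/p,\qquad\bar{\mathcal E}_T\le Cr_T. \tag{9}
$$

Let $t<T$ and $\|s\|^2\le2a_tp$. Then $\|\phi(s)\|\le24\sqrt{r_tp}$, so $\|B\phi(s)\|^2\le r_{t+1}p$. Lemma 1 applies at $z=\phi(s)$ with $r=2r_t$ and $\rho=\rho_{t+1}$, because $H_{t+1}$ is independent of $\mathcal U_t$. Write

$$
G_t-\Phi=\chi_t\cdot\{\mathcal U_t(H_{t+1}-\Phi)\}\circ\phi-\Phi(1-\chi_t).
$$

By (3) and (8),

$$
\mathrm E\,\mathcal D_{r_t}(G_t-\Phi;s)\le
\begin{cases}
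\mathcal E_{t+1}(B\phi(s))&\text{if }\|s\|^2<a_tp,\\
2e^p(\bar{\mathcal E}_{t+1}+\Phi^2)&\text{for all }s .
\end{cases}
$$

For $\|y\|^2\le r_tp$, Lemma 2 now yields

$$
\mathcal E_t(y)\le\mathrm E\bigl[1_{\{\|\xi_t\|^2<r_tp\}}\mathcal E_{t+1}(B\phi(y+\xi_t))\bigr]+2e^{-2p}(\bar{\mathcal E}_{t+1}+\Phi^2). \tag{10}
$$

In particular, $\bar{\mathcal E}_t+\Phi^2\le(1+2e^{-2p})(\bar{\mathcal E}_{t+1}+\Phi^2)$. Thus $\bar{\mathcal E}_t\le Cr_T$ for all $t$.

Consider the noisy iteration $s_1=\xi_1$, $s_{t+1}=B\phi(s_t)+\xi_{t+1}$. Iterating (10) and using (9), we obtain

$$
\mathrm E|H_1(0)-\Phi|^2\le\mathcal E_1(0)\le\mathrm E|G_T(s_T)-G_T(s^*)|^2+Cr_T/p .
$$

Since $\|s_{t+1}-s^*\|\le(1-\kappa^{-2})\|s_t-s^*\|+\|\xi_{t+1}\|$, the first term on the right is at most $Ce^{-cT}$.

**Choice of $T$.** Put $D=6000C_0KTe^{2T}p/n$ and $r_0=1$. Then $r_{t+1}\le e^{Dr_t}$, so $Dr_{t+1}\le\exp_2(Dr_t)$. Also $D\le\exp_{T+C}(p/n)$. Therefore

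$$
r_T^2\le\exp_{3T+C_1}(p/n)
$$

for an integer constant $C_1$. Take $T=\lfloor(\ell-C_1)/3\rfloor$, so that $r_T\le\sqrt p$. As $p\ge e^\ell$, the mean squared error is at most $Ce^{-c\ell}$. If this $T$ is less than 2, the estimator $0$ already satisfies the claim.

The number of observations used is Poisson with mean at most $n/2$. It exceeds $n$ with probability at most $e^{-cn}$, and in that case we output $0$. This adds at most $Ce^{-cn}$ to the risk, which is harmless because $n\ge p/\log p$ when $\ell\ge1$. The Poisson randomization can be averaged out by Jensen's inequality. ∎

### 4.3 Proof of Theorem 2(b)

Every 1-Lipschitz function of $\log w_i$ satisfies the condition in (a) with $L_i=1$. Its average can thus be estimated with mean absolute error $\varepsilon=Ce^{-c\ell}$. The second moment of $F_\Sigma$ is bounded, because $\|w\|^2+\|1/w\|^2\le Cp$.

Divide $[-k,k]$ into $2k^2$ intervals of length $1/k$. Replace the distribution function $F_\Sigma$ by its average on each interval, by $0$ to the left of $-k$, and by $1$ to the right of $k$. This changes it by at most $C/k$ in $L_1$.

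Each of these averages is the integral of a $k$-Lipschitz function against $F_\Sigma$, so it can be estimated with error $k\varepsilon$. The resulting step function has expected $L_1$ error at most $C/k+2k^2\varepsilon$. Projecting it in $L_1$ onto the step distribution functions on the same grid costs at most a constant factor. Take $k=\lceil\varepsilon^{-1/3}\rceil$. ∎

## 5 Proof of the lower bound

We construct two priors on $\Sigma$ that differ by a sign. Each is a chain of weak rank-one links between blocks of variables. The solution of (2) transmits a signal through the whole chain. The information in the data, however, decreases at each link from order $\varepsilon$ to order $\exp(-\varepsilon^{-c})$ per coordinate.

The argument combines moment matching [2, 13] with the second moment method for weak spikes [16]. The law in (11) is a symmetrized version of Stieltjes' example of an indeterminate moment problem [20].

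### 5.1 The priors

The variables are divided into blocks $0,1,\dots,T+1$ of sizes $q_0,\dots,q_{T+1}$. Any remaining variables are independent standard normal. For $t\le T$, each coordinate in block $t$ carries an independent pair $(u,v)$ with $v\in\{\pm1\}$. These pairs form vectors $u_t,v_t\in\mathbb R^{q_t}$. Put $m_t=\mathrm E[v\phi(u)]$ for a pair in block $t$.

- In block $0$, $(u,v)=(0,1)$, so $m_0=1$.
- In block $1$, $u=\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$, and $\mathrm E[v\mid u]=\pm\cos M\vartheta$. The sign and the integer $M\ge1$ are chosen so that $m_1>0$. Here $\mathrm E[vu^k]=0$ for $k<M$.
- In blocks $2,\dots,T$, $u$ has the law $\Pi$ below, and

$$
\Pi(du)=\tfrac14e^{-\sqrt{|u|}}\,du,\qquad\mathrm E[v\mid u]=-\cos\sqrt{|u|}. \tag{11}
$$

- In block $T+1$ we put $u_{T+1}=\omega\mathbf 1$. The sign $\omega\in\{\pm1\}$ labels the two priors.

Under (11), $u$ is symmetric given $v$, and

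$$
\mathrm E[v|u|^k]=-(2k+1)!\operatorname{Re}(1-\mathrm i)^{-2k-2}.
$$

It follows that

$$
\mathrm E[vu^k]=0\quad\text{for all }k\ge0,\qquad\mathrm E[v|u|]=3/2. \tag{12}
$$

Since $0<\phi(u)-\max(u,0)\le1$, we get $1/4\le m_t\le5/4$ for $2\le t\le T$. Thus $v$ is uncorrelated with every polynomial in $u$, but not with $\phi(u)$. For all $t\le T$ we have $m_t\le2$, and $v_t$ is uniform on the cube when $t\ge1$.

Let $\tau>0$ be a small constant depending only on $\kappa$. Define

$$
q_0=\lfloor p/2\rfloor,\qquad g_t=128\,m_t^{-2}(1+n/q_t),\qquad q_{t+1}=\lfloor\tau q_t/g_t^2\rfloor .
$$

Until Section 5.4 we assume that $p$ is large in terms of $\kappa$ and that

$$
2\le T\le\log p,\qquad q_{T+1}\ge p^{3/4}. \tag{13}
$$

In Sections 5.1–5.3, $c$ and $C$ denote absolute constants.

Let $\Gamma_t(b)=\mathrm E[v\phi(u+bv)]$ for a pair in block $t$. This function is 1-Lipschitz, and $\Gamma_t(0)=m_t$. Put $b_T=0$. For $t=T-1,\dots,0$, choose $b_t$ with $|b_t|\le m_t/2$ such that

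$$
b_t\Gamma_t(b_t)=\frac{q_{t+1}}{q_t}\,\mathrm E\bigl[u\{\phi(u+b_{t+1}v)-u\}\bigr], \tag{14}
$$

where the pair on the right belongs to block $t+1$. The right side is at most $C\tau m_t^4\le m_t^2/4$ in absolute value, so the intermediate value theorem provides a solution. Set $\beta_t=1/\Gamma_t(b_t)$. These numbers do not depend on $\omega$, and

$$
\beta_t\le2/m_t,\qquad\beta_t^2q_{t+1}/q_t\le\tau. \tag{15}
$$

Given the pairs, generate the blocks of $x$ by

$$
x^0=\varepsilon^0,\qquad x^{t+1}=\frac{\beta_t}{q_t}(v_t^\top x^t)\,u_{t+1}+\varepsilon^{t+1}\quad(0\le t\le T),
$$

with independent standard normal vectors $\varepsilon^t$. Then $\Sigma^{-1}=(I-A)^\top(I-A)$, where $A$ has subdiagonal blocks $\beta_tu_{t+1}v_t^\top/q_t$.

Put $C_2=1+\int u^4\,d\Pi$. The event

$$
\mathcal G=\{\|u_t\|^2\le C_2q_t\text{ for all }t\}
$$

has probability $1-o(1)$ by Chebyshev's inequality. On $\mathcal G$, (15) gives $\|A\|^2\le C_2\tau$. For small $\tau$, we therefore have $\Sigma\in\mathcal M_p(\kappa)$ and $\|\Sigma\|\le4$ on $\mathcal G$.

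### 5.2 The sign changes the weights

**Lemma 3.** *There are numbers $\theta_\pm$ with $\theta_--\theta_+\ge2q_{T+1}/p$ such that the following holds. Under the prior with sign $\omega$, with probability at least $9/10$, the event $\mathcal G$ occurs and $|\theta(\Sigma)-\theta_\omega|\le q_{T+1}/(2p)$.*

*Proof.* By (2), $1/w$ is the objective weight of $\Sigma^{-1}$. It minimizes

$$
\Psi(y)=\tfrac12\|(I-A)y\|^2-\sum_i\log y_i,
$$

and $\min\Psi=p/2+p\,\theta(\Sigma)$.

Consider the trial vector $y$ with blocks $y^t=\phi(u_t+b_tv_t)$ for $t\le T$ and $y^{T+1}=\phi(u_{T+1})$, and with all other entries one. Put $a_t=\beta_tv_t^\top y^t/q_t$ and $a_{-1}=1$. Then $\mathrm Ea_t=1$ and $\operatorname{Var}a_t\le C\beta_t^2/q_t$, and $a_t$ is independent of block $t+1$.

The blocks of $(I-A)y$ are $z^t=y^t-a_{t-1}u_t$. Since $\phi(s)-1/\phi(s)=s$, block $t\le T$ of $\nabla\Psi(y)$ equals

$$
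(1-a_{t-1})u_t+\Bigl(b_t-\frac{\beta_t}{q_t}u_{t+1}^\top z^{t+1}\Bigr)v_t .
$$

Block $T+1$ equals $(1-a_T)u_{T+1}$, and the remaining entries vanish.

By (15), $\mathrm E\|(1-a_{t-1})u_t\|^2\le C$. For $t<T$, the coefficient of $v_t$ has mean zero by (14). Its variance is at most $C\beta_t^2q_{t+1}/q_t^2\le C/q_t$. For $t=T$, its second moment is at most $C\beta_T^2q_{T+1}^2/q_T^2\le C\tau q_{T+1}/q_T$. Altogether,

$$
\mathrm E\|\nabla\Psi(y)\|^2\le CT+C\tau q_{T+1}.
$$

On $\mathcal G$ the Hessian of $\Psi$ is at least $I/4$, so $0\le\Psi(y)-\min\Psi\le2\|\nabla\Psi(y)\|^2$.

Replacing every $a_t$ by $1$ in $\Psi(y)=\frac12\sum_t\|z^t\|^2-\sum_i\log y_i+\text{const}$ causes a mean absolute error of at most $CT\sqrt p$, by (15). What remains is a sum of independent terms with variance at most $Cp$. Its mean is $c_0+q_{T+1}J(\omega)$, where $c_0$ does not depend on $\omega$ and

$$
J(\omega)=\tfrac12\phi(\omega)^{-2}-\log\phi(\omega),\qquad
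J(-1)-J(1)=\frac{\sqrt5}2+2\log\frac{1+\sqrt5}2>2 .
$$

Define $\theta_\omega$ by $p/2+p\theta_\omega=c_0+q_{T+1}J(\omega)$. We have shown that

$$
\mathrm E\bigl[1_{\mathcal G}\,p|\theta(\Sigma)-\theta_\omega|\bigr]\le CT\sqrt p+C\tau q_{T+1}.
$$

For small $\tau$, Markov's inequality and (13) finish the proof. ∎

### 5.3 The data do not reveal the sign

Let $X^t$ be the $n\times q_t$ data matrix of block $t$, and put $W_t=\beta_tX^t/q_t$. Given the earlier blocks and the pairs, the columns of $X^{t+1}$ are independent with laws $N(u_{t+1,j}W_tv_t,I_n)$.

Write $U$ for the uniform law on a cube, $|\mu|$ for total mass, and $z^i$ for $z$ with its $i$-th sign reversed. The next lemma treats one link. It says that if $v_t$ is nearly unknown, then the data depend extremely weakly on each coordinate of $v_{t+1}$.

**Lemma 4.** *Let $W$ be an $n\times q$ matrix with $q\|W\|^2\le g$, where $g\ge1$. Let $\mu\le e^{\varepsilon q}U$ be a measure on $\{\pm1\}^q$, where $\varepsilon\ge q^{-1/2}$. Let $q'\le\tau q/g^2$, where $\tau\le1/(4C_2)$.*

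*Take independent pairs $(u_j,z_j)$, $j\le q'$, with law (11). Given $v$ and these pairs, let $X$ have independent columns $N(u_jWv,I_n)$. Let $f_z$ be the density of $X$ given $v$ and $z$, integrated against $\mu(dv)$. Then, for every $i$,*

$$
\mathrm E_z\|f_z-f_{z^i}\|_1\le C(1+|\mu|)\bigl\{\exp(-c(g^2\varepsilon)^{-1/8})+q'^{-2}\bigr\}.
$$

*Proof.* Put $r=8g\sqrt\varepsilon$ and $b=r^{-1/2}$. We may assume $r\le1$, since otherwise the bound is trivial.

The two conditional laws of $u_i$ given $z_i$ differ by $2\nu$, where $\nu(du)=-\cos\sqrt{|u|}\,\Pi(du)$. Replacing $\nu$ by its restriction $\bar\nu$ to $[-b,b]$ costs at most $C|\mu|e^{-\sqrt b/2}$.

The moments $\nu_k$ of $\bar\nu$ satisfy $|\nu_k|\le b^k$. If $k\le\sqrt b/4$, then $u^ke^{-\sqrt u/2}$ decreases for $u\ge b$. In that case (12) gives the better bound

$$
|\nu_k|\le\int_{|u|>b}|u|^k\,d\Pi\le4b^ke^{-\sqrt b/2}.
$$

Define

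$$
\mathcal Q(R)=\iint e^{uu'R}\,\bar\nu(du)\bar\nu(du')=\sum_k\frac{\nu_k^2R^k}{k!}.
$$

Splitting the series at $\sqrt b/4$ and using $rb^2=1$, we obtain

$$
|\mathcal Q(R)|\le Ce^{-c\sqrt b}\quad(|R|\le r),\qquad|\mathcal Q(R)|\le e^{g/r}\quad(|R|\le g). \tag{16}
$$

By convexity of the norm, we may condition on $|u_j|$ for $j\ne i$. The signs of these $u_j$ remain independent and uniform, whatever $z$ is. After averaging over $z$, the event $\sum_{j\ne i}u_j^4>C_2q'$ has probability at most $Cq'^{-2}$, by a fourth moment bound. We discard it at cost $C|\mu|q'^{-2}$.

Let $\mathrm E_0$ denote expectation when $X$ has independent standard normal entries. Let $L_v$ be the likelihood ratio of the columns $j\ne i$, averaged over their signs. Let $D_v$ be the likelihood ratio of column $i$, integrated against $\bar\nu$. For $R=v^\top W^\top Wv'$ we have $|R|\le g$, and

$$
\mathrm E_0D_vD_{v'}=\mathcal Q(R),\qquad
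\mathrm E_0L_vL_{v'}=\prod_{j\ne i}\cosh(u_j^2R)\le e^{qR^2/(8g^2)} .
$$

Apply Cauchy–Schwarz in column $i$ alone, and then split according to (16). This gives

$$
\begin{aligned}
\mathrm E_0\Bigl|\int L_vD_v\,d\mu\Bigr|
&\le\mathrm E_0\Bigl(\iint L_vL_{v'}\mathcal Q(R)\,d\mu\,d\mu\Bigr)^{1/2}\\
&\le Ce^{-c\sqrt b}|\mu|+\Bigl(e^{g/r}\iint1_{\{|R|>r\}}e^{qR^2/(8g^2)}\,d\mu\,d\mu\Bigr)^{1/2}.
\end{aligned}
$$

Under $U\otimes U$ and given $v'$, the variable $R$ is a Rademacher sum with variance at most $g^2/q$. Hence $\mathrm Ee^{qR^2/(4g^2)}\le\sqrt2$. The last double integral is therefore at most

$$
\sqrt2\,\exp\Bigl(2\varepsilon q-\frac{qr^2}{8g^2}\Bigr)=\sqrt2\,e^{-6\varepsilon q}.
$$

Since $g/r\le1/\varepsilon\le\varepsilon q$, the second term is at most $2e^{-2/\varepsilon}$. Finally, $\sqrt b=c(g^2\varepsilon)^{-1/8}$. ∎

To iterate the lemma, choose a number $\lambda_1$ and put

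$$
\lambda_{t+1}=\min\{\exp(\lambda_t^{1/20}),\,p^{1/4}\},\qquad
\Delta_1=2\Bigl(\sum_{k\ge M}\frac{(1200\,n/p)^k}{k!}\Bigr)^{1/2}.
$$

**Lemma 5.** *In addition to (13), assume that, for a large enough constant $C_*$,*

$$
C_*\le\lambda_1\le p^{1/4},\quad\lambda_{T-1}=p^{1/4},\quad\Delta_1\le\lambda_1^{-2},\quad g_t\le\lambda_t^{1/4}\ \ (1\le t<T). \tag{17}
$$

*Then the marginal laws of the data under the two priors are within $1/10$ in total variation.*

*Proof.* Let $P_t$ be the joint law of $Y_t=(X^0,\dots,X^t)$ and $v_t$. For $t\le T$ it does not depend on $\omega$. We construct measures $Q_t\le P_t$ of nearly full mass. Their densities $f_t(Y,z)$, with respect to Lebesgue measure times $U$, will satisfy

$$
\int\mathrm E_z|f_t(Y,z)-f_t(Y,z^i)|\,dY\le\Delta_t\le\lambda_t^{-2}\quad\text{for all }i. \tag{18}
$$

*The first block.* The variable $R=\|W_0\mathbf 1\|^2$ has mean at most $12n/p$. Let $Q_1$ be the restriction of $P_1$ to $\{R\le1200n/p\}$. This loses mass at most $1/100$. Given $X^0$, reversing one sign of $v_1$ changes the law of only one column. By Cauchy–Schwarz, the change in $L_1$ is at most

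$$
2\Bigl(\sum_k(\mathrm E[vu^k])^2\frac{R^k}{k!}\Bigr)^{1/2}\le\Delta_1 .
$$

*The induction step.* Suppose that (18) holds for some $t<T$, and put $\bar f_t=\mathrm E_zf_t$. Entropy is subadditive on product spaces [12]. The entropy of a function on two equally likely points, with values $a,b\ge0$, is at most $|a-b|/2$. Hence

$$
\int\mathrm E_z\bigl[f_t\log(f_t/\bar f_t)\bigr]\,dY\le q_t\Delta_t .
$$

Replacing the logarithm by its positive part adds at most $1$. By Markov's inequality,

$$
Q_t\{f_t>e^{q_t/\lambda_t}\bar f_t\}\le\frac{\lambda_t(q_t\Delta_t+1)}{q_t}\le\frac2{\lambda_t}.
$$

Remove this set from $Q_t$, together with the set $\{q_t\|W_t\|^2>g_t\}$. What is left has the form $\bar f_t(Y)\,dY\,\mu_Y(dv)$, where

$$
\mu_Y\le e^{q_t/\lambda_t}U,\qquad\int\bar f_t\,dY\le1,\qquad\int|\mu_Y|\bar f_t\,dY\le1 .
$$

Generate the next block from this measure, and call the resulting measure $Q_{t+1}$. Then $Q_{t+1}\le P_{t+1}$. Apply Lemma 4 for each $Y$ with $\varepsilon=1/\lambda_t\ge q_t^{-1/2}$, and integrate. Since $g_t^2\varepsilon\le\lambda_t^{-1/2}$, we obtain (18) for $t+1$ with

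$$
\Delta_{t+1}=C\bigl\{\exp(-c\lambda_t^{1/16})+q_{t+1}^{-2}\bigr\}\le\lambda_{t+1}^{-2}.
$$

*The mass removed.* The numbers $\lambda_t$ at least double until they reach $p^{1/4}$. Hence $\sum_t2/\lambda_t\le4/C_*+2Tp^{-1/4}$.

A standard normal $n\times q$ matrix has norm at most $\sqrt n+\sqrt q+s$, except with probability $e^{-s^2/2}$ [4]. On $\mathcal G$ it follows that $\|X^t\|^2\le32(n+q_t)$, and hence $q_t\|W_t\|^2\le g_t$, except with probability $e^{-q_t/2}$. Thus $|Q_T|\ge19/20$ for large $C_*$ and $p$.

*Conclusion.* Reversing the signs one at a time gives

$$
\int\mathrm E_z|f_T(Y,z)-f_T(Y,-z)|\,dY\le q_T\Delta_T\le C\bigl(pe^{-cp^{1/64}}+q_T^{-1}\bigr)=o(1).
$$

The laws of $(Y_T,v_T)$ and $(Y_T,-v_T)$ are therefore within $1/10$ in total variation. Under either prior, the full data are generated from $(Y_T,\omega v_T)$ by the same Markov kernel. ∎

Given an estimator $\hat\theta$, guess $\omega$ by choosing the nearer of $\theta_+$ and $\theta_-$. By Lemma 5, under one of the priors this guess is wrong with probability at least $0.45$. By Lemma 3, with probability at least $0.35$ we then have both $\Sigma\in\mathcal M_p(\kappa)$ and $|\hat\theta-\theta(\Sigma)|\ge q_{T+1}/(2p)$. Thus (13) and (17) imply

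$$
\mathcal R_\theta\ge\frac{q_{T+1}}{6p}. \tag{19}
$$

### 5.4 Proof of Theorem 3

Constants may now depend on $\kappa$. From the definition of the block sizes, $g_{t+1}\le Cg_t^3$ for $t\ge1$. By induction, as long as the second lower bound exceeds one,

$$
g_t\le(Cg_1)^{3^t},\qquad q_{t+1}\ge q_1(Cg_1)^{-3^t}. \tag{20}
$$

In both cases below, $g_1$ and $p/q_1$ are bounded and $T\le2\log^*p+5$. Therefore (13) holds for large $p$, and $g_t\le p^{1/16}$ for all $t\le T$.

If $C_*$ is large, $g_t\le\lambda_t^{1/4}$ implies $Cg_t^3\le\exp(\lambda_t^{1/20}/4)$. The last condition in (17) therefore needs to be checked only for $t=1$. We also have $\lambda_{t+2}\ge\min\{e^{\lambda_t},p^{1/4}\}$.

*(a)* By taking the constant in the statement large, we may assume that $p/n$, and hence $p$, is large. Choose $M=1$, so that $m_1=1/4$ and $g_1\le C$. Put

$$
\lambda_1=(p/n)^{1/5},\qquad T=2\ell+5 .
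$$

Then $\Delta_1\le C(n/p)^{1/2}\le\lambda_1^{-2}$ and $g_1\le\lambda_1^{1/4}$. Moreover $\lambda_2\ge\min\{p/n,p^{1/4}\}$. The definition of $\ell$ then gives $\lambda_{2\ell+4}=p^{1/4}$, so (17) holds.

As long as $q_t\ge n$, we have $g_t\le4096$ and $q_{t+1}\ge cq_t$. Under the hypothesis $p/n\ge e^{C(\ell+1)}$ with $C$ large, this remains true for all $t\le T$. Hence $q_{T+1}\ge c^{T+2}p$, and (19) proves (a).

*(b)* As a function of $M$, the number $m_1$ is half the absolute value of the $M$-th Chebyshev coefficient of $\phi$ on $[-1,1]$. Since $\phi$ is not entire, there is $c>0$ such that $m_1\ge c^M$ for infinitely many $M$. For such $M$ and $n\le\alpha p$,

$$
g_1\le C_\alpha c^{-2M},\qquad\Delta_1\le C_\alpha^MM^{-M/2}.
$$

Fix one such $M$, large in terms of $\alpha$ and $\kappa$, and put

$$
\lambda_1=M^{M/5},\qquad T=2\log^*p+2 .
$$

Then (17) holds for large $p$. Now (19) and (20) give $\mathcal R_\theta\ge\exp(-C\,9^{\log^*p})$.

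Finally, $9^{\log^*p}=o(\log_{k+1}p)$ for every fixed $k$, which gives the last assertion. ∎

## 6 Discussion

For normal populations with eigenvalues bounded above and below, condition (1) determines when the distribution of the objective weights is estimable. The theorem has a practical warning attached. Although consistency is possible when $n\asymp p$, Theorem 3(b) shows that no estimator converges uniformly at a usable rate. Useful guarantees in this regime require a smaller class of covariance matrices.

Three questions remain.

1. For $n\asymp p$, the minimax risk lies between $\exp(-C\,9^{\log^*p})$ and $C\exp(-c\log^*p)$. We have not determined its order.
2. Our estimator involves iterated $p$-dimensional integrals. We do not know whether the range (1) can be attained in polynomial time.
3. The class $\mathcal M_p(\kappa)$ excludes strongly spiked covariance matrices, and the lower bound uses weights with heavy tails. The threshold may be different for strong factor models or for uniformly bounded weights.
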